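\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kbv}{\kappa_{\mathrm{bv}}}
\newcommand{\klg}{\kappa_{\mathrm{lg}}}
\newcommand{\Jmk}{J_{m_k}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ITk}{\mathbf{1}_{T_k}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

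\begin{document}
\title[The optimal exponent for sparse nonlinear least squares]{A derivative-free Levenberg-Marquardt method with the optimal complexity exponent for sparse nonlinear least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns nonlinear least squares problems in which only the residuals can be evaluated and each row of the Jacobian has at most $s$ nonzero entries, in unknown positions that may change from point to point. Feng, Wang and Fan proved almost-sure convergence of a Levenberg-Marquardt method whose Jacobian models come from $\ell_1$ minimization. We modify their method and prove convergence under weaker assumptions, for any positive probability of drawing a good sensing matrix. The modified method reaches an $\eps$-stationary point in $O(\eps^{-2s/(s+2)})$ expected evaluations. For every $s\ge2$ we prove that no smaller exponent is valid in all dimensions, even for randomized algorithms that know the sparsity pattern and receive exact Jacobians.
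\end{abstract}

\maketitle

\section{Introduction}
Data fitting, calibration and network adjustment all lead to the minimization of a sum of squared residuals. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x)=\frac12\norm{F(x)}^2=\frac12\sum_{i=1}^m\big(F^{(i)}(x)\big)^2,
\end{equation}
where $F:\R^n\to\R^m$ can be evaluated but its Jacobian $J$ cannot. A point is $\eps$-stationary if $\nabla f(x)=J(x)^TF(x)$ has norm at most $\eps$. The cost of a method is the number of evaluations of $F$.

Among derivative-free methods for \eqref{eq:problem}, Cartis and Roberts \cite{CR} analyzed a Gauss-Newton method based on linear interpolation, and Chen and Fan \cite{CF} a Levenberg-Marquardt (LM) method based on random Jacobian models. Their bounds are of order $\eps^{-2}$, which Carmon et al.\ \cite{CDHS} showed to be optimal for general smooth functions in high dimension. On a cube of fixed dimension $n$, Vavasis \cite{Vav} obtained the exponent $2n/(n+2)$ by starting a descent from the best point of a grid, and Bubeck and Mikulincer \cite{BM} lowered it to $2(n-1)/(n+1)$. Ou et al.\ \cite{OPW} recently proved that the latter is the optimal deterministic exponent for $n\ge4$, and that $2n/(n+4)$ is the optimal randomized exponent for $n\ge6$. All these exponents tend to $2$ as $n$ grows.

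Sparsity has been used to make each iteration cheaper. Cai et al.\ \cite{ZORO} estimated sparse gradients by compressed sensing, and Grapiglia and McKenzie \cite{GM} obtained an $O(s\log(n)\eps^{-2})$ bound for scalar functions with compressible gradients. Chen et al.\ \cite{CTW} studied objectives with a known partially separable structure; with first derivatives, their bound also has exponent $2$. The closest work is that of Feng, Wang and Fan \cite{FWF}, who assume that every $\nabla F^{(i)}(x)$ is $s$-sparse and recover it by $\ell_1$ minimization. Their main theorem \cite[Theorem 4.8]{FWF} states that $\nabla f(x_k)\to0$ almost surely, with no rate. It requires a compact level set, uniformly bounded Jacobian models, a known Lipschitz constant, and a probability $\beta$ of good sensing matrices that is at least a threshold set by the parameters of the algorithm.

In this paper, we determine the complexity exponent of the problem class of \cite{FWF}. It is $2s/(s+2)$ for every $s\ge2$. For instance, it is $6/5$ when each row of $J$ has three nonzero entries, however large $n$ is. It lies below both exponents of \cite{OPW} as soon as $n>2s$.

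First, in Section \ref{sec:alg} we present an LM algorithm that keeps the Jacobian models of \cite{FWF}, changes the update of the LM parameter, and adds a search step in the spirit of \cite{Vav}. Second, in Section \ref{sec:models} we show that for fixed $s$ the values of $F$ on a grid of $(2q+1)^n$ points are determined exactly by $O(q^s\log n)$ of them, although each residual may depend on all $n$ variables. Third, in Section \ref{sec:conv} we prove almost-sure convergence for every $\beta>0$, with no bound on the models, no known Lipschitz constant and a weaker condition than compactness. We then prove the $O(\eps^{-2s/(s+2)})$ bound. Section \ref{sec:lower} gives the lower bound $\eps^{-2s/(s+2)+\delta}$ for every $\delta>0$, in a dimension that depends on $s$ and $\delta$ but not on $\eps$.

These results concern the number of exact evaluations. The search step minimizes a known function over a grid, which may take exponential time in $n$, and we make no claim about its practical efficiency. The almost-sure convergence theorem also holds without that step.

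Notations: $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm{\cdot}_1,\norm{\cdot}_\infty$ are the $\ell_1$ and maximum norms. A vector is $s$-sparse if at most $s$ of its entries are nonzero. We write $x_S$ for the entries of $x$ indexed by $S$, $e_1$ for the first unit vector, and $u_+=\max\{u,0\}$. All boxes are axis-parallel.

\section{Derivative-free LM algorithm with a sparse search step}\label{sec:alg}
In this section, we describe the Jacobian models and the search points, and then state the algorithm.

The Jacobian models are those of \cite{FWF} with a different choice of parameters. At iteration $k$, draw a matrix $A_k\in\R^{p\times n}$ with rows $(v_k^1)^T,\ldots,(v_k^p)^T$, and put
\[
\xi_k=(k+1)^{-2},\qquad \sigma_k=\xi_k^2,\qquad
y_k^{(i)}=\big(F^{(i)}(x_k+\sigma_kv_k^j)-F^{(i)}(x_k)\big)_{j=1}^p .
\]
The $i$-th row of the model $\Jmk$ is the solution of least Euclidean norm of
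\begin{equation}\label{eq:l1}
\min_{g\in\R^n}\ \norm{g}_1\quad\text{s.t.}\quad \big\|A_kg-\sigma_k^{-1}y_k^{(i)}\big\|\le\xi_k,
\end{equation}
or zero if \eqref{eq:l1} is infeasible.

The search points are built by hashing, a device used by DeVore et al.\ \cite{DPW} for functions of a few unknown variables. Fix a family $\cH$ of maps $\pi:\{1,\ldots,n\}\to\{0,\ldots,s\}$ with the following property: for all disjoint $S,S'$ with $|S|\le s$ and $|S'|\le2s^3$, some $\pi\in\cH$ is injective and nonzero on $S$ and is zero on $S'$. We can choose it with
\begin{equation}\label{eq:H}
|\cH|\le 4s^3(8es^2)^s\ln(n+1).
\end{equation}
Indeed, let the values of $\pi$ be independent, each nonzero value having probability $1/(2s^3)$. A given pair $S,S'$ is served with probability at least $s!(2s^3)^{-s}(1-\frac1{2s^2})^{2s^3}\ge(8es^2)^{-s}$. There are at most $(n+1)^{3s^3}$ pairs, so a union bound gives \eqref{eq:H}.

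For $R>0$ and a positive integer $q$, define the grid $G_q=x_0+\frac Rq\{-q,\ldots,q\}^n$ and its subset
\[
Y_q=\Big\{x_0+\tfrac Rq\big(a_{\pi(1)},\ldots,a_{\pi(n)}\big)\ \Big|\ \pi\in\cH,\ a_0=0,\ a_1,\ldots,a_s\in\{-q,\ldots,q\}\Big\}.
\]
Thus $|Y_q|\le|\cH|(3q)^s$. By Theorem \ref{thm:grid} below, a minimizer $\hat x_q$ of $f$ over $G_q$ can be computed from the values of $F$ on $Y_q$. The \emph{search list} consists of the points of
\[
Y_1,\ \hat x_1,\ Y_2,\ \hat x_2,\ Y_4,\ \hat x_4,\ Y_8,\ \hat x_8,\ \ldots
\]
in this order.

A trial step can fail because the LM parameter is too small or because the model is wrong. One extra evaluation, close to $x_k$ in the direction of the step, distinguishes the two causes. The parameter is increased only in the first case.

\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Derivative-free LM algorithm with a sparse search step.}\label{alg}
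\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^n$, positive integers $s,p$, and $R>0$, $\lambda=\lmin>0$.
\FOR{$k=0,1,\ldots$}
\STATE Compute $\Jmk$ from \eqref{eq:l1} and set $g_k=\Jmk^TF(x_k)$.
\STATE Solve $(\Jmk^T\Jmk+\lambda I)d=-g_k$ and set $r=-g_k^Td$.
\STATE If $f(x_k+d)\le f(x_k)-r/4$, set $d_k=d$ and go to Step 7.
\STATE If $f(x_k+\xi_kd)>f(x_k)-\xi_kr/2$, set $d_k=0$ and go to Step 7.
\STATE Replace $\lambda$ by $2\lambda$ and return to Step 3.
\STATE Evaluate $F$ at the next $p$ points of the search list. Among these points and $x_k+d_k$, let $x_{k+1}$ be the first with the least value of $f$.
\STATE Replace $\lambda$ by $\max\{\lambda/2,\lmin\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the algorithm \emph{without search} we mean the version in which Step 7 sets $x_{k+1}=x_k+d_k$.

\section{Accurate Jacobian models and exact grid models}\label{sec:models}
In this section, we first bound the error of $\Jmk$, and then prove that $F$ can be recovered on $G_q$ from its values on $Y_q$. We use the smoothness and sparsity assumption of \cite{FWF}.

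\begin{assumption}\label{as:sparse}
Each $F^{(i)}$ is differentiable on $\R^n$, its gradient is $\klg$-Lipschitz, and $\nabla F^{(i)}(x)$ is $s$-sparse for every $x$.
\end{assumption}

Fix $\hat\delta\in(0,0.4931)$. We call $A$ an RIP matrix if $(1-\hat\delta)\norm{g}^2\le\norm{Ag}^2\le(1+\hat\delta)\norm{g}^2$ for all $2s$-sparse $g$.

\begin{theorem}[{\cite[Theorem 4.6]{ML}}]\label{thm:ML}
There is $c_1=c_1(\hat\delta)$ with the following property. If $A$ is an RIP matrix, $\hat g$ is $s$-sparse and $\norm{A\hat g-y}\le\xi$, then each minimizer $g$ of $\norm{g}_1$ subject to $\norm{Ag-y}\le\xi$ satisfies $\norm{g-\hat g}\le c_1\xi$.
\end{theorem}

\begin{definition}[{\cite{FWF}}]
Let $T_k$ be the event that $A_k$ is an RIP matrix whose rows have norm at most $\kbv$, and let $\mathcal F_{k-1}$ be the $\sigma$-algebra generated by $A_0,\ldots,A_{k-1}$. The $A_k$ are \emph{$\beta$-probabilistically $\kbv$-bounded RIP matrices} if $\P(T_k\mid\mathcal F_{k-1})\ge\beta$ for all $k$.
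\end{definition}

Independent entries $\pm p^{-1/2}$ give such matrices with $\beta\ge1/2$, $\kbv=\sqrt{n/p}$ and $p=O(s\ln(n+1))$; see \cite[Theorem 5.2]{BDDW}. The next lemma adapts \cite[Theorem 3.6]{FWF}.

\begin{lemma}\label{lem:jac}
Suppose that Assumption \ref{as:sparse} holds. If $T_k$ occurs and $\sqrt p\,\klg\kbv^2\xi_k\le2$, then $\norm{\Jmk-J(x_k)}\le c_1\sqrt m\,\xi_k$.
\end{lemma}
\begin{proof}
Taylor's theorem gives $\|A_k\nabla F^{(i)}(x_k)-\sigma_k^{-1}y_k^{(i)}\|\le\frac12\sqrt p\,\klg\kbv^2\sigma_k\le\xi_k$. Apply Theorem \ref{thm:ML} to each row.
\end{proof}

We turn to the grid. Assumption \ref{as:sparse} does not limit the number of variables in a residual. For example, if $\psi_2,\ldots,\psi_n$ are smooth bumps with disjoint supports, then $\sum_{l\ge2}\psi_l(x_1)\sin x_l$ has $2$-sparse gradients and depends on all $n$ variables. We show that the assumption does limit their interactions.

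Let $V$ be the vertex set of a box of dimension $r$. The mixed difference $\Delta_V\varphi$ is the sum of $\pm\varphi(y)$ over $y\in V$, with a factor $-1$ for each of the $r$ coordinates in which $y$ takes its lower value. We say that $\varphi$ has \emph{order at most $s$} if $\Delta_V\varphi=0$ whenever $r=s+1$, and hence whenever $r>s$. On the vertices of any box, identified with $\{0,1\}^r$, such a function is a multilinear polynomial of degree at most $s$, because the coefficients are mixed differences. In particular, it is determined there by its values at the vertices that differ from a given vertex in at most $s$ coordinates.

\begin{lemma}\label{lem:order}
Let $\varphi$ be continuously differentiable on an open box, with $s$-sparse gradients. Then $\psi\circ\varphi$ has order at most $s$ for every function $\psi:\R\to\R$.
\end{lemma}
\begin{proof}
We use induction on $s$. For $s=0$, $\varphi$ is constant. Let $s\ge1$. On a finite set $\psi$ agrees with a polynomial, and a polynomial in $\varphi$ again has $s$-sparse gradients. So it suffices to prove that $\varphi$ has order at most $s$. Write $x=(t,y)$, where $t$ is any one coordinate, fix $t$, and put $g(y)=\partial_t\varphi(t,y)$. It is enough to show that $g$ has order at most $s-1$, since we can then integrate in $t$.

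For $\tau>0$ let $g_\tau=\sign(g)(|g|-\tau)_+$. We claim that each $y_0$ lies in an open box $W$ on which $g_\tau$ has order at most $s-1$. If $g(y_0)=0$, then $g_\tau$ vanishes near $y_0$. Otherwise $\partial_t\varphi\ne0$ on an open box $I\times W$ containing $(t,y_0)$. Then $\varphi(t',\cdot)$ has $(s-1)$-sparse gradients on $W$ for every $t'\in I$. Let $V\subset W$ be the vertex set of an $s$-dimensional box. Since $V$ has finitely many partitions, there is a sequence $t_i\to t$ in $I\setminus\{t\}$ such that the level sets of all the $\varphi(t_i,\cdot)$ induce the same partition of $V$. By the induction hypothesis, $\Delta_V$ annihilates the indicator of each part. The limit $\varphi(t,\cdot)$ is constant on each part. Hence so are the quotients $(\varphi(t_i,\cdot)-\varphi(t,\cdot))/(t_i-t)$, their limit $g$, and $g_\tau$. Thus $\Delta_Vg_\tau=0$, which proves the claim.

Mixed differences are additive under subdivision of a box. By compactness, $g_\tau$ therefore has order at most $s-1$ on its whole domain. Letting $\tau\to0$ gives the same for $g$.
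\end{proof}

Lemma \ref{lem:order} applies to indicators of level sets. This lets us use the block sensitivity arguments of Nisan \cite{Nis} and Nisan and Szegedy \cite{NS} for Boolean functions.

\begin{lemma}\label{lem:cert}
Let $\varphi$ be continuously differentiable on $\R^n$, with $s$-sparse gradients. For each $x$ there is a set $U$ with $|U|\le s^3$ such that $\varphi(y)=\varphi(x)$ whenever $y_U=x_U$.
\end{lemma}
\begin{proof}
The indicator $I$ of $\{\varphi\ne\varphi(x)\}$ has order at most $s$. Take a maximal family $u_1,\ldots,u_r$ of $s$-sparse vectors with disjoint supports and $I(x+u_i)=1$. Add each $u_i$ to $x$ independently with probability $t$, and let $Q(t)$ be the expected value of $I$ at the resulting point. Then $Q$ is a polynomial of degree at most $s$, it maps $[0,1]$ into $[0,1]$, and $Q'(0)=r$. Markov's inequality for polynomials gives $r\le2s^2\max_{[0,1]}|Q-\frac12|\le s^2$.

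Let $U$ be the union of the supports of the $u_i$, and let $y_U=x_U$. By maximality, $I$ vanishes at those vertices of the box spanned by $x$ and $y$ that differ from $x$ in at most $s$ coordinates. So it vanishes at all the vertices, including $y$.
\end{proof}

\begin{theorem}\label{thm:grid}
Suppose that Assumption \ref{as:sparse} holds. Then the values of $F$ on $G_q$ can be computed from its values on $Y_q$ by finitely many comparisons and arithmetic operations.
\end{theorem}
\begin{proof}
Let $\varphi=F^{(i)}$, and first let $x\in G_q$ differ from $x_0$ in at most $s$ coordinates. By the choice of $\cH$, for each set of at most $2s^3$ indices some point of $Y_q$ agrees with $x$ on that set. Call a number $c$ \emph{certified} if, for some $U$ with $|U|\le s^3$, all $y\in Y_q$ with $y_U=x_U$ have $\varphi(y)=c$. By Lemma \ref{lem:cert}, $\varphi(x)$ is certified. If $c$ and $c'$ are certified by $U$ and $U'$, a point of $Y_q$ that agrees with $x$ on $U\cup U'$ shows that $c=c'$. Thus $\varphi(x)$ is the only certified number.

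For any other $x\in G_q$, apply Lemma \ref{lem:order} on the box spanned by $x_0$ and $x$. It expresses $\varphi(x)$ as a linear combination of values already found.
\end{proof}

\section{Almost-sure global convergence and complexity}\label{sec:conv}
In this section, we prove that Algorithm \ref{alg} converges with probability one and bound its cost. Let $\mathcal L_0=\{x\mid f(x)\le f(x_0)\}$, which contains all the iterates.

\begin{assumption}\label{as:level}
The function $f$ has a global minimizer $x^*$, and $J$ is bounded on $\mathcal L_0$.
\end{assumption}

This holds when $\mathcal L_0$ is compact, as it is in \cite{FWF}. Put $\Delta=\norm{F(x_0)}/(2\sqrt{\lmin})$. Since $J$ is Lipschitz, $F$ and $J$ are bounded within distance $\Delta$ of $\mathcal L_0$. Hence there is $L\ge\lmin$ such that, for $x\in\mathcal L_0$ and $\norm d\le\Delta$,
\begin{equation}\label{eq:taylor}
\norm{J(x)}^2\le L,\qquad |f(x+d)-f(x)-\nabla f(x)^Td|\le\tfrac L2\norm d^2 .
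\end{equation}
Whatever the matrix $\Jmk$ is, its singular value decomposition shows that in Step 3
\begin{equation}\label{eq:step}
\norm d\le\frac{\norm{F(x_k)}}{2\sqrt\lambda}\le\Delta,\qquad r\ge\lambda\norm d^2,\qquad r\ge\frac{\norm{g_k}^2}{\norm{\Jmk}^2+\lambda}.
\end{equation}

We first show that wrong models cannot inflate the LM parameter.

\begin{lemma}\label{lem:lambda}
Suppose that Assumptions \ref{as:sparse} and \ref{as:level} hold. In every realization $\lambda\le8L$, and the first $K$ iterations use at most $(2p+4)K+2\log_2(8L/\lmin)+1$ evaluations.
\end{lemma}
\begin{proof}
If Step 6 is reached, then $f(x_k+\xi_kd)\le f(x_k)-\xi_kr/2$. By \eqref{eq:taylor} and $\xi_k\le1$, we get $\nabla f(x_k)^Td\le-r/2+\frac L2\norm d^2$. Hence
\[
-r/4<f(x_k+d)-f(x_k)\le-r/2+L\norm d^2\le-r/2+Lr/\lambda ,
\]
which forces $\lambda<4L$. So $\lambda$ never exceeds $8L$. It is at most halved once per iteration, so it is doubled at most $K+\log_2(8L/\lmin)$ times in $K$ iterations. Each pass through Steps 3--5 costs at most two evaluations, Steps 2 and 7 cost $p$ each, and $F(x_0)$ costs one.
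\end{proof}

Next we estimate the progress made with a good sensing matrix.

\begin{lemma}\label{lem:descent}
Suppose that Assumptions \ref{as:sparse} and \ref{as:level} hold. There are constants $k_0\ge1$ and $\kappa$ such that in every realization, with or without search,
\begin{equation}\label{eq:tail}
\sum_{k\ge K}\ITk\norm{\nabla f(x_k)}^2\le96L\big(f(x_K)-f(x^*)\big)+\kappa K^{-3},\qquad K\ge k_0 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $k_0$ so that for $k\ge k_0$,
\[
\sqrt p\,\klg\kbv^2\xi_k\le2,\qquad c_1\sqrt m\,\xi_k\le\sqrt L,\qquad 2L\xi_k\le\lmin .
\]
Let $k\ge k_0$ and let $T_k$ occur. By Lemma \ref{lem:jac}, $\norm{\Jmk}^2\le4L$, and $e=\norm{g_k-\nabla f(x_k)}$ is at most $c_1\sqrt m\norm{F(x_0)}\xi_k$. Consider the last pass through Step 3. By \eqref{eq:step} and Lemma \ref{lem:lambda}, $\norm{g_k}^2\le12Lr$.

If Step 4 accepts $d$, then $r\le4(f(x_k)-f(x_{k+1}))$. Otherwise the inequality in Step 5 holds, and \eqref{eq:taylor}--\eqref{eq:step} give
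\[
-r/2<-r+e\norm d+\tfrac L2\xi_k\norm d^2\le-3r/4+e\sqrt{r/\lmin},
\]
so $r\le16e^2/\lmin$. In both cases
\[
\norm{\nabla f(x_k)}^2\le24Lr+2e^2\le96L\big(f(x_k)-f(x_{k+1})\big)+\kappa\xi_k^2,
\]
where $\kappa=(2+384L/\lmin)c_1^2m\norm{F(x_0)}^2$. Now sum over $k$, using that $f(x_k)$ is nonincreasing and $\sum_{k\ge K}\xi_k^2\le K^{-3}$.
\end{proof}

We can now strengthen the conclusion of \cite[Theorem 4.8]{FWF} under weaker hypotheses.

\begin{theorem}\label{thm:as}
Suppose that Assumptions \ref{as:sparse} and \ref{as:level} hold, and that the $A_k$ are $\beta$-probabilistically $\kbv$-bounded RIP matrices for some $\beta>0$. Then Algorithm \ref{alg}, with or without search, satisfies
\[
\sum_{k=0}^\infty\E\norm{\nabla f(x_k)}^2<\infty,\qquad\text{and hence}\qquad
\P\Big(\lim_{k\to\infty}\norm{J(x_k)^TF(x_k)}=0\Big)=1 .
\]
\end{theorem}
\begin{proof}
Since $x_k$ is $\mathcal F_{k-1}$-measurable,
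\begin{equation}\label{eq:beta}
\beta\,\E\norm{\nabla f(x_k)}^2\le\E\big[\ITk\norm{\nabla f(x_k)}^2\big].
\end{equation}
By \eqref{eq:tail}, the sum over $k\ge k_0$ is finite. The remaining terms are finite because $\nabla f$ is bounded on $\mathcal L_0$. So $\sum_k\norm{\nabla f(x_k)}^2<\infty$ almost surely.
\end{proof}

The search step makes the right-hand side of \eqref{eq:tail} decay polynomially. Let $N_\eps$ be the number of evaluations made until the first $\eps$-stationary iterate is produced.

\begin{theorem}\label{thm:rate}
Suppose that the hypotheses of Theorem \ref{thm:as} hold and $R\ge\norm{x^*-x_0}_\infty$. Then Algorithm \ref{alg} has the following properties.
\begin{enumerate}[(i)]
\item In every realization, $f(x_K)-f(x^*)=O(K^{-2/s})$.
\item Almost surely, $\min_{k\le K}\norm{J(x_k)^TF(x_k)}=O(K^{-1/2-1/s})$.
\item There is an absolute constant $C$ such that, for all sufficiently small $\eps$,
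\[
\E N_\eps\le Cs^4\big(\ln(n+1)\big)^{\frac2{s+2}}\Big(\frac{p\,nR^2L^2}{\beta\eps^2}\Big)^{\frac s{s+2}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $h=3|\cH|/p$. The search list up to and including $\hat x_q$ has at most $3|\cH|(3q)^s$ entries. Hence, for large $K$, the first $K$ iterations evaluate some $\hat x_q$ with $q\ge\frac16(K/h)^{1/s}$. A point of $G_q$ lies within $\sqrt nR/(2q)$ of $x^*$, and this distance is at most $\Delta$ for large $K$. (If $\Delta=0$, then $x_0$ is a minimizer and there is nothing to prove.) As $\nabla f(x^*)=0$, \eqref{eq:taylor} gives
\[
f(x_K)-f(x^*)\le f(\hat x_q)-f(x^*)\le\frac{LnR^2}{8q^2}\le\frac92LnR^2(h/K)^{2/s}.
\]
This proves (i). Since $2/s<3$, it follows from \eqref{eq:tail} that there is a deterministic $K_0$ with
\begin{equation}\label{eq:tail2}
\sum_{k\ge K}\ITk\norm{\nabla f(x_k)}^2\le433\,nR^2L^2(h/K)^{2/s},\qquad K\ge K_0 .
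\end{equation}

By Azuma's inequality, the probability that fewer than $\beta K/2$ of the events $T_K,\ldots,T_{2K-1}$ occur is at most $e^{-\beta^2K/8}$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $K$. Then \eqref{eq:tail2} gives $\min_{k<2K}\norm{\nabla f(x_k)}^2=O(K^{-1-2/s})$, which is (ii).

Finally, put $X=nR^2L^2/(\beta\eps^2)$ and $K=\lceil h^{2/(s+2)}X^{s/(s+2)}\rceil$. For small $\eps$ we have $K\ge K_0$, and \eqref{eq:beta}--\eqref{eq:tail2} give
\[
\E\,\big|\{k\mid\norm{\nabla f(x_k)}>\eps\}\big|\le K+433X(h/K)^{2/s}\le434K .
\]
The index of the first $\eps$-stationary iterate is at most the size of this set. So (iii) follows from Lemma \ref{lem:lambda} and \eqref{eq:H}.
\end{proof}

For the sign matrices of Section \ref{sec:models}, (iii) reads
\[
\E N_\eps=O\Big(s^5\ln(n+1)\,(L\sqrt nR/\eps)^{2s/(s+2)}\Big),
\]
where $\sqrt nR$ is the Euclidean radius of the search box. Knowledge of $R$ is not essential. Keep one search list for each radius $2^b$, $b=0,1,\ldots$, and use it when $k+1$ is an odd multiple of $2^b$. That list is used in at least $K/(3\cdot2^b)$ of the first $K\ge2^b$ iterations. Fixing $b$ with $2^b\ge\norm{x^*-x_0}_\infty$ and replacing $h$ by $3\cdot2^bh$ in the proof gives the same three exponents.

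\section{Optimality of the exponent}\label{sec:lower}
In this section, we show that the exponent $2s/(s+2)$ cannot be lowered. We first construct a function whose approximate stationary points reveal a vector hidden at the root of a tree. We then turn it into a sparse least squares problem, and finally bound the information that queries give about the root. A different recursive construction is used in \cite{OPW} for functions without sparsity.

Fix $s\ge2$ and an integer $\nu>2s$. Let $P$ be a large even integer, and put
\begin{gather*}
B=P^s,\qquad D_j=BP^j,\qquad E_j=B^5P^j,\qquad h_j=B^7(B\ln B)^{j/2}\quad(0\le j\le\nu),\\
t_*=4B+2,\qquad N=5Bh_\nu E_\nu .
\end{gather*}
Note that $P\le\sqrt B$. In this section $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$, and they and all constants depend only on $s$ and $\nu$. All statements are for sufficiently large $P$.

A \emph{node} of level $j$ is a word $\alpha=(b_\nu,\ldots,b_{j+1})$ with letters in $\{1,\ldots,B\}$. The root $\emptyset$ has level $\nu$, and the children of $\alpha$ are the words $\alpha b$. A node of level $j\ge1$ carries \emph{keys} $\omega_{\alpha,0},\ldots,\omega_{\alpha,B}\in[-1,1]^s$ with $\omega_{\alpha,0}=0$. A node of level $0$ carries only $\omega_{\alpha,B}$. The key $\omega_{\emptyset,B}$ and all keys with index $1\le b<B$ are \emph{free}. The others are given by
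\begin{equation}\label{eq:keys}
\omega_{\alpha b,B}=\tfrac12(-1)^{b-1}(\omega_{\alpha,b}-\omega_{\alpha,b-1}).
\end{equation}
We write $\omega$ for the whole system. For $\alpha$ of level $j$, let $z_{\alpha,b}=\lfloor D_j\omega_{\alpha,b}\rfloor\in\Z^s$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{gather*}
\gamma(t)=\chi(t+1)-\chi(t-1),\qquad a(t)=1+\frac2B\int_{-\infty}^t\big(\chi(u)-\chi(u-t_*-1)\big)\,du,\\
\mu_0(t)=1-\chi(t-4),\qquad \mu_B(t)=\chi(t-4B),\\
\mu_b(t)=\chi(t-4b)-\chi(t-4b-4)\quad(1\le b<B).
\end{gather*}
Then $1\le a\le12$, $0\le a'\le2/B$, and $a'=2/B$ on $[1,t_*+1]$. The $\mu_b$ form a partition of unity. They vary only in the \emph{windows} $[4b,4b+1]$, $1\le b\le B$, where the weight passes from $\mu_{b-1}$ to $\mu_b$. For $y\in\R^s$ let
\[
\rho_j(y)=\sum_{l=1}^s\frac1{D_j}\int_0^{|y_l|}\big(\chi(u)-\chi(u-3D_j)\big)\,du .
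\]
Thus $0\le\rho_j\le3s$, $|\partial_l\rho_j|\le1/D_j$, and $\partial_l\rho_j(y)=\sign(y_l)/D_j$ for $1\le|y_l|\le3D_j$.

Let $\Lambda$ be the quadratic B-spline, the convolution of three copies of the indicator of $[-\frac12,\frac12]$. Put
\[
w_1(u)=\sum_{i\in\Z}(1-|i|/B^2)_+\Lambda(u-i),\qquad w(\eta)=\prod_{l=1}^sw_1(\eta_l).
\]
The derivative $w_1'$ is continuous and piecewise linear with knots at the half-integers. It equals $-\sign(u)B^{-2}$ for $\frac12\le|u|\le B^2-\frac12$, where $w_1(u)=1-|u|/B^2$. Also $w_1(u)=0$ for $|u|\ge B^2+\frac12$. Consequently,
\begin{enumerate}[(W1)]
\item $0\le w\le1$, $|\partial_lw|\le B^{-2}$, and $-\partial_lw(\eta)$ is zero or has the sign of $\eta_l$;
\item if $w(\eta)\ge\frac14$ and $|\eta_l|\ge1$, then $|\partial_lw(\eta)|\ge\frac14B^{-2}$;
\item if $\norm\eta_\infty\le3B$, then $w(\eta)=1-o(1)$.
\end{enumerate}

Our variables are \emph{clocks} $t_1,\ldots,t_\nu\in\R$ and \emph{registers} $y_0^0$ and $y_j^0,y_j^1$ ($1\le j\le\nu$) in $\R^s$. The point $x$ has the coordinates $h_jE_jt_j$ and $h_jy_j^e$. Let $\mathcal Q$ be the box where $0\le t_j\le t_*$ and $\|y_j^e\|_\infty\le D_j$ for all $j,e$; on it $\norm x_\infty\le N$. Write $[b]$ for $b\bmod2$, and put
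\[
\Gamma_\alpha=\prod_{i>j}\gamma(t_i-4b_i)\ \text{ for }\alpha=(b_\nu,\ldots,b_{j+1}),\qquad
u_j=\frac{y_{j+1}^1-y_{j+1}^0}{2P}\ \ (j<\nu),\qquad u_\nu=0 .
\]
The functions $\Gamma_\alpha$ of one level have disjoint supports. With $\alpha$ running over the nodes of the corresponding level, define
\begin{align*}
\Phi_0={}&-\sum_\alpha\Gamma_\alpha w(y_0^0-z_{\alpha,B})+B^{-2}\rho_0(y_0^0-u_0),\\
\Phi_j={}&-\frac{t_j}B+a(t_j)\Big(1-\sum_\alpha\Gamma_\alpha\sum_{b=0}^B\mu_b(t_j)\,w(y_j^{[b]}-z_{\alpha,b})\Big)\\
&+B^{-2}\big(1-\chi(t_j-1)\big)\rho_j(y_j^0)+B^{-2}\chi(t_j-t_*+1)\rho_j(y_j^0-u_j)\qquad(j\ge1),
\end{align*}
and
\[
\phi_\omega(x)=\frac12\dist(x,\mathcal Q)^2+\sum_{j=0}^\nu h_j^2\Phi_j .
\]
We call the distance term the \emph{wall} and the terms containing $w$ the \emph{wells}. The last term of $\Phi_j$ is the \emph{spring} of level $j$, and for $j\ge1$ the term before it is the \emph{anchor}. Informally, a clock is pushed forward when a register sits at the current key and backward otherwise. In a window, the level below supplies the difference between this key and the next.

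\begin{lemma}\label{lem:root}
If $\norm{\nabla\phi_\omega(x)}\le1$, then $\|y_\nu^0-z_{\emptyset,B}\|_\infty<1$.
\end{lemma}
\begin{proof}
Put $\zeta_j=1/(2B^3D_j\ln B)$. The hypothesis gives
\begin{equation}\label{eq:crit}
\Big|h_j^{-2}\frac{\partial\phi_\omega}{\partial y_{j,l}^e}\Big|\le\frac1{h_j}=o(\zeta_j),\qquad
\Big|h_j^{-2}\frac{\partial\phi_\omega}{\partial t_j}\Big|\le\frac{E_j}{h_j}\le B^{-2}.
\end{equation}
The first derivative in \eqref{eq:crit} is a sum of the following contributions:
\begin{itemize}
\item $\sign(y_{j,l}^e)(|y_{j,l}^e|-D_j)_+$ from the wall;
\item $O(B^{-2})$ from the wells of level $j$;
\item at most $B^{-2}/D_j\le B^{-3}$ in size from each of the anchor and the spring of level $j$;
\item at most $(h_{j-1}/h_j)^2B^{-2}/(2PD_{j-1})=\zeta_j$ in size from the spring of level $j-1$, if $j\ge1$.
\end{itemize}
In particular, $\|y_j^e\|_\infty\le D_j+1$ for all $j,e$.

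Say that a node $\alpha=(b_\nu,\ldots,b_{j+1})$ is \emph{selected} if $t_i\in[4b_i,4b_i+1]$ for all $i>j$. We prove by induction on $j$ that if $\alpha$ is selected, then
\begin{equation}\label{eq:claim}
\|y_j^0-z_{\alpha,B}\|_\infty<1,\qquad\text{and}\qquad t_j>t_*\ \text{ if }j\ge1 .
\end{equation}
The root is always selected, so this will prove the lemma.

Let $\alpha$ be selected. Then $\Gamma_\alpha=1$, and the other $\Gamma$'s of level $j$ vanish. Write $t=t_j$, $\eta_b=y_j^{[b]}-z_{\alpha,b}$ and $w^b=w(\eta_b)$. At most one well acts on each register. By (W1) and $\norm{z_{\alpha,b}}_\infty\le D_j$, the contributions of well $b$ and of the wall to the derivative in $y_{j,l}^{[b]}$ are zero or have the sign of $\eta_{b,l}$. It follows that
\begin{equation}\label{eq:dich}
\mu_b(t)\ge\tfrac12\ \text{ and }\ w^b\ge\tfrac14\quad\Longrightarrow\quad\norm{\eta_b}_\infty<1 .
\end{equation}
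Indeed, if $|\eta_{b,l}|\ge1$, then by (W2) the well and the wall together contribute at least $B^{-2}/8$ in size. The rest is $O(B^{-3})$, which contradicts \eqref{eq:crit}. The same argument applies at level $0$ with $b=B$ and no condition on $\mu_b$. There $\norm{\eta_B}_\infty\le2B+1$, so (W3) gives \eqref{eq:claim} for $j=0$.

Let $j\ge1$, and suppose first that $t$ lies in the window $[4b,4b+1]$. Then the child $\alpha b$ is selected. Let $\eta^e$ be the one of $\eta_{b-1},\eta_b$ whose index has parity $e$. By \eqref{eq:keys} and the induction hypothesis,
\[
\Big\|y_{j-1}^0-u_{j-1}-\frac{\eta^0-\eta^1}{2P}\Big\|_\infty\le3 .
\]
Also $\|y_{j-1}^0-u_{j-1}\|_\infty\le3D_{j-1}$. The factor $\chi$ in the spring of level $j-1$, if present, equals $1$. The anchor and the spring of level $j$ vanish in a window. If $\eta_l^0-\eta_l^1\ge8P$, the spring of level $j-1$ therefore contributes exactly $\zeta_j$ to the derivative in $y_{j,l}^0$ and $-\zeta_j$ to the derivative in $y_{j,l}^1$. By \eqref{eq:crit} and the sign property above, $\eta_l^0<0<\eta_l^1$, a contradiction. The case $\eta_l^0-\eta_l^1\le-8P$ is symmetric. Hence, by (W1),
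\begin{equation}\label{eq:close}
|w^b-w^{b-1}|\le8sPB^{-2}=o(1/B).
\end{equation}

Now let $t$ be arbitrary, and choose $b$ with $\mu_b(t)\ge\frac12$. By \eqref{eq:close} in the windows, and trivially outside them, we have $\sum_i\mu_i(t)w^i=w^b+o(1/B)$ and $\sum_i\mu_i'(t)w^i=o(1/B)$. In the second derivative in \eqref{eq:crit}, the anchor and the spring contribute $O(B^{-2})$. A level $i<j$ depends on $t_j$ only through its factors $\Gamma$, so it contributes $O(h_i^2/h_j^2)=o(1/B)$. Higher levels do not depend on $t_j$. Therefore
\begin{equation}\label{eq:clock}
E_j^2\big((t-t_*)_+-(-t)_+\big)-\frac1B+a'(t)(1-w^b)=o(1/B).
\end{equation}
This excludes $t\le0$, where $a'=0$, and it excludes $t\ge t_*+1$.

If $0\le t\le1$, then $b=0$, $\eta_0=y_j^0$, and the spring of level $j$ vanishes. If $|y_{j,l}^0|\ge1$, the anchor contributes $\sign(y_{j,l}^0)B^{-2}/D_j$. The wall and the well cannot oppose it, and $\zeta_j=o(B^{-2}/D_j)$. This contradicts \eqref{eq:crit}. So $w^0=1-o(1)$, which contradicts \eqref{eq:clock}.

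Hence $1<t<t_*+1$ and $a'(t)=2/B$. Now \eqref{eq:clock} excludes $w^b<\frac14$. So $\norm{\eta_b}_\infty<1$ by \eqref{eq:dich}, and $w^b=1-o(1)$ by (W3). Then \eqref{eq:clock} forces $t>t_*$, and so $b=B$. This proves \eqref{eq:claim}.
\end{proof}

The wells involve the clocks as well as $s$ register coordinates, so they are not yet sparse. We next show that the keys can be stored in functions of only $s$ arguments.

Call a differentiable function $\psi$ \emph{tame} if $|\psi(0)|$, $\sup\norm{\nabla\psi}$ and the Lipschitz constant of $\nabla\psi$ are $O(1)$. A \emph{formula} is an expression built from coordinates by additions and by tame univariate functions that do not depend on $\omega$; its shape may depend only on $s$ and $\nu$. Formulas are tame. The product of two formulas that are bounded by $O(1)$ is a formula, since $uv=\psi(u+v)-\psi(u)-\psi(v)$ for a tame $\psi$ equal to $u^2/2$ on a large enough interval. A \emph{term} is a function
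\[
h^2\psi\big(g_1(x/h),\ldots,g_r(x/h)\big),\qquad h\in\{h_0,\ldots,h_\nu\},
\]
with a tame \emph{outer function} $\psi$ and formulas $g_l$ as \emph{arguments}. The gradient of a term is $O(h)=o(N)$ and is $O(1)$-Lipschitz.

Fix a smooth odd $\varsigma$ with $0\le\varsigma'\le1$, $\varsigma(u)=u$ on $[-1,1]$ and $\varsigma'=0$ outside $[-2,2]$. To \emph{clip $u$ at $A$} is to replace it by $A\varsigma(u/A)$. This map is tame for $A\ge1$.

\begin{lemma}\label{lem:tables}
The function $\sum_jh_j^2\Phi_j$ is a sum of $O(1)$ terms with at most $s$ arguments each. Each outer function that depends on $\omega$, called a \emph{table}, has $s$ arguments and involves the keys of a single level $j$. These keys have offsets $o_{\alpha,b}\in\Z^s$, independent of $\omega$ and at least $B^3P^j$ apart in $\norm{\cdot}_\infty$. The table is a sum of one function for each key, which depends on $\omega$ only through $z_{\alpha,b}$ and vanishes at $\norm{\cdot}_\infty$-distance more than $B^2+4$ from $o_{\alpha,b}+z_{\alpha,b}$.
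\end{lemma}
\begin{proof}
Use $h=h_j$ at level $j$. The variables occurring in $\Phi_j$ are coordinates of $x/h_j$ multiplied by factors at most $1$. Everything in $\Phi_j$ except the wells is therefore a formula.

Consider the wells acting on $y_j^e$, where $j\ge1$. Below, $b\equiv e$ means that $[b]=e$. Choose a bijection $\iota:\{1,\ldots,B\}\to\{0,\ldots,P-1\}^s$ with $\iota(1)=0$, and put
\[
o_{\alpha,b}=B^3P^j\lfloor b/2\rfloor e_1+\sum_{i>j}E_{i-1}\iota(b_i),\qquad
S(Y)=\sum_\alpha\sum_{b\equiv e}w(Y-o_{\alpha,b}-z_{\alpha,b}).
\]
For distinct $\alpha$, the sums over $i$ are distinct points of $E_j\Z^s$, while the first summand has norm at most $E_j/B$. This gives the separation of the offsets. Define
\begin{align*}
o&=B^3P^j\!\!\sum_{b\equiv e,\ 0\le b\le B-2}\!\!\chi(t_j-4b-6)\,e_1+\sum_{i>j}E_{i-1}\sum_{b=1}^{B-1}\big(\iota(b+1)-\iota(b)\big)\chi(t_i-4b-2),\\
\theta&=\frac{a(t_j)}{12}\Big(\sum_{b\equiv e}\mu_b(t_j)\Big)\prod_{i>j}\Big(\sum_{b=1}^B\gamma(t_i-4b)\Big)\in[0,1].
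\end{align*}
We regard each sum over $b$ as one univariate function. The part of $o$ that depends on $t_i$ vanishes at $0$ and has first and second derivatives $O(E_i)$. Moreover, $t_i$ is a coordinate of $x/h_j$ multiplied by $h_j/(h_iE_i)\le1/E_i$. So $\theta$ and the entries of $o$ are formulas.

Let $Y=\bar y+o$, where $\bar y$ is $y_j^e$ with its entries clipped at $D_j+2B^2$. If $\theta\ne0$, exactly one pair $(\alpha,b)$ with $b\equiv e$ has $\Gamma_\alpha\mu_b(t_j)\ne0$, and then $o=o_{\alpha,b}$. Since $D_j+B^2=o(B^3P^j)$, we get $S(Y)=w(\bar y-z_{\alpha,b})=w(y_j^e-z_{\alpha,b})$. Hence the wells acting on $y_j^e$ add up to $-12\,\theta S(Y)$. At level $0$ the same holds with the single index $b=B$, after deleting the first summands of $o_{\alpha,b}$ and $o$ and the factors of $\theta$ that contain $t_j$.

It remains to absorb $\theta$ into the arguments. Since $o_{\alpha,b}+z_{\alpha,b}$ is an integer vector, expanding the first factor $w_1$ gives $S(Y)=\sum_{i\in\Z}\Lambda(Y_1-i)S_i(Y_2,\ldots,Y_s)$. Each $S_i$ is a sum of functions with disjoint supports and is tame. Fix a smooth $\ell$ with $\ell(u)=u$ for $|u|\le3$ and $\ell(u)=0$ for $|u|\ge4$. For $c=0,\ldots,7$ put
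\[
\psi_c(Y)=\sum_{i\in c+8\Z}\ell(Y_1-i)S_i(Y_2,\ldots,Y_s),\qquad \Lambda_c(u)=\sum_{i\in c+8\Z}\Lambda(u-i).
\]
If $\Lambda_c(Y_1)\ne0$, then $Y_1$ and $Y_1+\theta\Lambda_c(Y_1)$ are both within $5/2$ of the same $i\in c+8\Z$. Therefore
\[
\theta S(Y)=\sum_{c=0}^7\Big(\psi_c\big(Y+\theta\Lambda_c(Y_1)e_1\big)-\psi_c(Y)\Big).
\]
The functions $\pm12\psi_c$ are the required tables.
\end{proof}

The next lemma replaces an argument by a new variable. It inverts the Moreau envelope by a sup-convolution, as in the regularization of Lasry and Lions \cite{LL}.

\begin{lemma}\label{lem:elim}
Let $\psi(g,v)$ be tame, with $g\in\R$. Let $M\ge4$ be a constant such that $\sup\norm{\nabla\psi}$ and the Lipschitz constant of $\nabla\psi$ are at most $M/2$. Then
\[
\tilde\psi(u,v)=\max_{g\in\R}\big\{\psi(g,v)-\tfrac M2(g-u)^2\big\}
\]
is tame, and the maximizer lies within $\frac12$ of $u$. Given $A\ge1$, let $\Pi$ be one of
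\[
\Pi_1(u,g)=H(u-g)+\tfrac12(|u|-A-1)_+^2,\qquad \Pi_2(u,g)=\tfrac M2(u^2-2\bar ug+g^2),
\]
where $H(0)=0$, $H'(u)=M\max\{-1,\min\{1,u\}\}$, and $\bar u$ is $u$ clipped at $A+1$. Put $\Psi(u,g,v)=\tilde\psi(u,v)+\Pi(u,g)$. If $|g|\le A$ and $|\partial_u\Psi|\le1$, then
\[
\norm{\nabla_{(g,v)}\Psi(u,g,v)-\nabla\psi(g,v)}\le\tfrac32|\partial_u\Psi| .
\]
\end{lemma}
\begin{proof}
The maximized function is strongly concave. Its maximizer $g^*$ solves $g^*=u+\partial_g\psi(g^*,v)/M$. So $|g^*-u|\le\frac12$, and $g^*$ is a $3$-Lipschitz function of $(u,v)$. By the envelope theorem, $\nabla\tilde\psi(u,v)=\nabla\psi(g^*,v)$. Hence $\tilde\psi$ is tame.

Let $|g|\le A$. For both choices of $\Pi$, $|u-g|\ge1$ implies $|\partial_u\Pi|\ge M$ and so $|\partial_u\Psi|\ge M/2>1$. Thus $|u-g|<1$, and $\Pi=\frac M2(u-g)^2$ near this point. It follows that
\[
\partial_u\Psi=M(g^*-g),\qquad\partial_g\Psi=\partial_g\psi(g^*,v)-\partial_u\Psi,\qquad\nabla_v\Psi=\nabla_v\psi(g^*,v).
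\]
Since $\norm{\nabla\psi(g^*,v)-\nabla\psi(g,v)}\le\frac M2|g^*-g|=\frac12|\partial_u\Psi|$, the estimate follows.
\end{proof}

We now build the residuals. They will satisfy, with $x_0=0$,
\begin{equation}\label{eq:class}
\begin{gathered}
F^{(i)}\text{ depends only on }x_{S_i},\quad|S_i|\le s,\quad\norm{F(0)}\le1,\quad\sup_x\norm{J(x)}\le1,\\
J\text{ is $1$-Lipschitz},\qquad\mathcal L_0\text{ lies in the unit ball}.
\end{gathered}
\end{equation}
Such problems satisfy Assumptions \ref{as:sparse} and \ref{as:level}, with $R=1$ admissible in Theorem \ref{thm:rate}, as well as the assumptions on $F$ in \cite{FWF}. A \emph{probe} is a triple $(\alpha,b,y)$ with $y\in\R^s$. It \emph{hits} the key $(\alpha,b)$ of $\omega$ if $\norm{y-z_{\alpha,b}}_\infty\le2B^2$.

\begin{lemma}\label{lem:LS}
There are $n,m,S_1,\ldots,S_m$ and $c>0$, depending only on $s$ and $\nu$, for which the following holds. There are maps $F_\omega$ satisfying \eqref{eq:class}, and for each $x\in\R^n$ a set $\mathcal P(x)$ of $O(1)$ probes, independent of $\omega$, such that:
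\begin{enumerate}[(i)]
\item if $x$ is $(c/N)$-stationary for $F_\omega$, then a probe in $\mathcal P(x)$ hits the key $(\emptyset,B)$ of $\omega$;
\item if no probe in $\mathcal P(x)$ hits, in either $\omega$ or $\omega'$, a key at which these systems differ, then $F_\omega=F_{\omega'}$ near $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We transform $\phi_\omega$ in $O(1)$ steps, choosing all constants independently of $\omega$. Each step replaces a function $G$ by a function $G'$, possibly with one more variable, such that
\begin{equation}\label{eq:transfer}
\norm{\nabla G'}\le1\quad\Longrightarrow\quad\norm{\nabla G}=O(\norm{\nabla G'}),
\end{equation}
where $\nabla G$ is taken at the old coordinates of the point.

First, clip every coordinate at $2N$ inside the terms of Lemma \ref{lem:tables}. Nothing changes where $\norm x_\infty<2N$. Elsewhere the wall has a partial derivative of size at least $N$, while the terms have gradients $o(N)$. So \eqref{eq:transfer} holds. Now every subformula other than a bare coordinate is bounded by some $A$ with $1\le A=O(N/h)$.

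Next, suppose that a term has an argument $g$ that is not a coordinate. Introduce a new coordinate $hu$ and replace $h^2\psi(g,v)$ by $h^2\tilde\psi(u,v)+h^2\Pi_1(u,g)$. The derivative in the new coordinate is $h\,\partial_u\Psi$, with $h\ge1$. Formulas have bounded gradients, so Lemma \ref{lem:elim} and the chain rule give \eqref{eq:transfer}. The new coordinate receives a wall at distance $O(N)$ from the origin. If $g=\varphi(g')$, regard $H(u-g)$ as a tame outer function of the two arguments $u,g'$. If $g=g'+g''$, regard it as a tame outer function of the three arguments $u,g',g''$. The total number of operations in the arguments drops by one. So after $O(1)$ steps all arguments are coordinates, and each term involves at most $\max\{s,3\}$ of them.

If $s=2$, we must still remove the terms with three arguments. They have the form $h^2\psi(u-u'-u'')$, because sup-convolution in one variable preserves this form. In all these terms, clip the three coordinates at a level $O(N)$ that exceeds the positions of all walls by $N$. As in the first step, \eqref{eq:transfer} holds. Then regard each such term as having the single argument $g=\bar u-\bar u'-\bar u''=O(N/h)$, and replace this argument by a new variable using $\Pi_2$. Again \eqref{eq:transfer} holds. Expanding $h^2\Pi_2$ gives $M/2$ times the square of the new coordinate, plus multiples of products of two clipped coordinates. These products vanish at $0$, and their gradients are $O(N)$ and $O(1)$-Lipschitz.

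In all cases we arrive at
\[
G(x)=\sum_{l=1}^nV_l(x_l)+\sum_{i=1}^mG_i(x_{S_i}),\qquad|S_i|\le s,
\]
where the $S_i$ cover all the indices and all summands have $O(1)$-Lipschitz gradients. Moreover, $V_l(0)=0$, $V_l(u)\ge\frac12(|u|-O(N))_+^2$, $G_i(0)=O(N^2)$ and $\norm{\nabla G_i}=O(N)$. Share each $V_l$ equally among the $G_i$ with $l\in S_i$, call the results $\hat G_i$, and put $f_i(x)=N^{-2}\hat G_i(Nx)$. For some constant $C$, $\nabla f_i$ is $C$-Lipschitz, $f_i(0)\le C$, and $f_i(x)\ge\norm{x_{S_i}}^2/C-C$. Define
\[
F^{(i)}=(1+2C+2f_i)^{1/2}\ge1 .
\]
Since $f_i+C\ge0$, we have $\norm{\nabla f_i}^2\le2C(f_i+C)\le C(F^{(i)})^2$. So $\nabla F^{(i)}=\nabla f_i/F^{(i)}$ has norm at most $\sqrt C$. It is locally Lipschitz, and its derivative $(\nabla^2f_i-\nabla F^{(i)}(\nabla F^{(i)})^T)/F^{(i)}$ has norm at most $2C$ almost everywhere. Also $\frac12\norm{F(x)}^2$ equals $N^{-2}G(Nx)$ plus a constant, and its level set through $0$ has radius $O(1)$. Hence $F_\omega(x)=c'F(C'x)$ satisfies \eqref{eq:class} for suitable constants $c',C'$.

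If $c$ is small enough, \eqref{eq:transfer} shows that a $(c/N)$-stationary point of $F_\omega$ gives, after scaling and deleting the new coordinates, a point where $\norm{\nabla\phi_\omega}\le1$. We put the probe $(\emptyset,B,y_\nu^0)$ into $\mathcal P(x)$. Then (i) follows from Lemma \ref{lem:root}.

Only the transformed tables depend on $\omega$. Each has undergone at most $s$ sup-convolutions, and each of these uses values within distance $\frac12$. So the transformed tables for $\omega$ and $\omega'$ can differ only within distance $B^2+4+s/2<2B^2$ of a point $o_{\alpha,b}+z_{\alpha,b}$ or $o_{\alpha,b}+z'_{\alpha,b}$ that belongs to a differing key. At $x$, a table of level $j$ is evaluated at a vector $Y$ of scaled coordinates of $x$. This $Y$ is within $D_j+2B^2$ of at most one offset $o_{\alpha,b}$ of the table. If there is one, put $(\alpha,b,Y-o_{\alpha,b})$ into $\mathcal P(x)$. This gives (ii).
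\end{proof}

We are ready to prove the lower bound. The proof compares two exchangeable random instances. This is a form of Aaronson's relational adversary method \cite{Aar}, and such a comparison is also used in \cite{OPW}.

\begin{theorem}\label{thm:lower}
Let $s\ge2$ and $\delta>0$. There are $n,m$, sets $S_1,\ldots,S_m$ and $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, and consider any randomized algorithm that receives $F(x)$ and $J(x)$ at each query $x$. Then there is a map $F$ satisfying \eqref{eq:class} such that, with probability at least $1/2$, none of the first $\lfloor\eps^{-2s/(s+2)+\delta}\rfloor$ queries is $\eps$-stationary.
\end{theorem}
\begin{proof}
Let the free keys be independent and uniform on $[-1,1]^s$. We show that a deterministic algorithm with $Q\le c_2B^{\nu-2s}$ queries, where $c_2$ is a small constant, queries a $(c/N)$-stationary point of $F_\omega$ with probability at most $1/2$. Averaging over the random seed then gives a hard instance for each randomized algorithm.

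Independently of $\omega$ and of each other, choose a uniform word $(b_\nu,\ldots,b_1)$ and a vector $\tau_\nu$ uniform on $[-\frac1{2s\nu B},\frac1{2s\nu B}]^s$. Put $\tau_{j-1}=\frac12(-1)^{b_j-1}\tau_j$ and $\alpha_j=(b_\nu,\ldots,b_{j+1})$. \emph{Mark} the keys $(\alpha_j,b)$ with $j\ge1$ and $b\ge b_j$, and the key $(\alpha_0,B)$. Obtain $\omega'$ from $\omega$ by adding $\tau_j$ to every marked key of level $j$. Then $\omega'$ again satisfies \eqref{eq:keys}. Let $\mathcal G$ be the event that its free keys lie in $[-1,1]^s$. At most $s\nu B$ free coordinates move, so $\P(\mathcal G)\ge3/4$. For a fixed word and a fixed $\tau_\nu$, the free keys undergo a translation, which is linear in $\tau_\nu$. Hence $(\omega,\tau_\nu)\mapsto(\omega',-\tau_\nu)$ is a measure-preserving involution of $\mathcal G$.

Let $\mathcal E\subset\mathcal G$ be the event that a probe of some query in the run on $F_\omega$ hits a marked key of $\omega'$. Define $\mathcal E'$ by exchanging $\omega$ and $\omega'$. The involution gives $\P(\mathcal E')=\P(\mathcal E)$. Given $\omega$, the $O(Q)$ probes of the run on $F_\omega$ are fixed. The node of a probe of level $j$ equals $\alpha_j$ with probability $B^{j-\nu}$. Given also the word, $D_j\tau_j$ is uniform on a cube whose side is a constant multiple of $P^j$. So the probe hits a marked key with conditional probability $O((B^2/P^j)^s)=O(B^{2s-j})$. Therefore
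\[
\P(\mathcal E)=O(QB^{2s-\nu})\le1/8
\]
if $c_2$ is small enough.

On $\mathcal G\setminus(\mathcal E\cup\mathcal E')$, Lemma \ref{lem:LS}(ii) and induction on the queries show that the two runs coincide. Since $\mathcal E'$ fails and $(\emptyset,B)$ is marked, no probe of this common run hits the key $(\emptyset,B)$ of $\omega$. By Lemma \ref{lem:LS}(i), no query is $(c/N)$-stationary for $F_\omega$. This event has probability at least $3/4-1/4=1/2$.

Given a small $\eps$, take the largest even $P$ with $c/N\ge\eps$. Then $1/\eps=O(N)$, and $N\le B^{14+\nu(s+2)/(2s)}$. So $c_2B^{\nu-2s}$ is at least a constant multiple of $\eps^{-r_\nu}$, where
\[
r_\nu=\frac{\nu-2s}{14+\nu(s+2)/(2s)}\longrightarrow\frac{2s}{s+2}\qquad(\nu\to\infty).
\]
It remains to fix $\nu$ with $r_\nu>2s/(s+2)-\delta$ and to take $\eps_0$ small.
\end{proof}

An output point that was never evaluated can be counted as one more query. Theorems \ref{thm:rate} and \ref{thm:lower} therefore show that, for each $s\ge2$, the least number $r$ such that the problems of \cite{FWF} can be solved with $O(\eps^{-r})$ expected evaluations in every dimension is $r=2s/(s+2)$.

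\end{document}
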